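\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathrm{E}}

\title{Two-sample testing on divide-merge trees in high dimension:\\
the price of unclustered differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sample size needed to detect that two distributions in $p$
dimensions are at total variation distance at least $\eps$, when they differ at
no more than $s$ ``divide'' nodes of an unknown partition tree. The number of
``merge'' nodes and the shared structure are unrestricted. For $s\ge4$,
$\eps\le1/4$ and $p\ge(4s/\eps)^8$ we determine the minimax sample size within a
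factor of order $\log\min(s,1/\eps)$. It is $a(s,\eps)^2s\eps^{-2}\log p$, where
$a(s,\eps)\le\min(s,1/\eps)$ is given by an explicit variational formula. In the
same range the exact order is $s^3\eps^{-2}\log p$ when $\eps$ is small enough in
terms of $s$, and $s\eps^{-4}\log p$ when $s$ is large enough in terms of $\eps$.
If the divide nodes are consecutive along every path, the order drops to
$s\eps^{-2}\log p$. Clustering of differences can therefore reduce the sample
size by a polynomial factor, and the formula identifies that factor. The lower
bounds hold for all tests, even when the pooled distribution is known.
\end{abstract}

\section{Introduction}

Two distributions can be compared by partitioning the sample space recursively
and asking, at each node, whether they split their mass in the same proportions.
This idea underlies the P\'olya tree tests of \citet{holmes}, \citet{chen} and
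\citet{mawong}. In the divide-merge Markov tree (DMMT) of \citet{sm14,sm17} the
partition is unknown, and each split is in a ``divide'' state, where the
proportions may differ, or a ``merge'' state, where they agree. In the coupling
model of \citet{mawong} agreement at a node is permanent. The DMMT lets a path
return to the divide state, and uses Markov dependence to favor divide nodes that
lie next to each other. Soriano and Ma prove consistency and report gains in
power in simulations. \citet{am} carry the model to higher dimensions.

This design raises two quantitative questions. The first is whether the merge
nodes must be paid for. They carry no difference themselves, but they determine
where the differences are, and the path to one divide node may involve all $p$
coordinates. The second is how much easier the problem becomes when the divide
nodes are clustered. The answers limit what any improvement of the DMMT test can
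guarantee.

The closest results known to us do not answer these questions. Closeness tests
for histograms on an unknown partition are given by \citet{dkn} in one dimension
and by \citet{dkl} in any fixed dimension. The latter bound is exponential in
the dimension, while the generic Vapnik--Chervonenkis bound for unions of boxes
is about linear in it. \citet{bun} test identity to distributions that are
described in full by a small decision tree, whereas here only the difference is
simple. \citet{axm} argue that learning the shared structure is redundant, and
estimate the density ratio directly. On the other hand, \citet{gns} show that in
Ising models a sparse change can be about as hard to detect as the whole model
is to learn.

We show that for divide-merge trees the number of merge nodes need not enter the
sample size, and that the dimension enters only through its logarithm. The
reason is that nearly all merge nodes can be deleted from the tree while a fixed
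part of the difference, depending only on the number $s$ of divide nodes and the
distance $\eps$, stays visible. When the divide nodes are consecutive along each
path, nothing is lost. When paths alternate between the two states, differences
of opposite signs can cancel after the deletion.

Our main result determines how large this cancellation can be, and shows that in
high dimension no test avoids it. Each alternation can nearly double the ratio
of the full difference to the visible one, but doing so uses up both divide
nodes and probability mass. The balance between these two resources gives a
continuum of rates, running from $s^3\eps^{-2}\log p$ to $s\eps^{-4}\log p$. The
clustered rate is $s\eps^{-2}\log p$. The lower bounds require $p$ to exceed a
fixed power of $s/\eps$. They match the upper bounds up to constants at the two
ends, and up to one logarithm in between.

The general tools are standard. The test maximizes an empirical discrepancy over
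a class of sets \citep{dl}, the lower bound uses the second moment of a mixture
\citep{is}, and the extremal problem is handled with a potential function in the
manner of \citet{burk}. The contributions are the deletion inequality and the
distributions that show it to be statistically sharp.

Section~\ref{sec:method} defines the problem and states the results.
Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:conc} discusses
the scope of the bounds. The proofs are collected in the Supplementary Material.

\section{Method}\label{sec:method}

\subsection{Partition trees and the testing problem}

Let $\Omega=[0,1)^p$. A \emph{partition tree} is a finite binary tree with root
$\Omega$ in which each internal node $A$ is cut into $A_l=A\cap\{x_j<t\}$ and
$A_r=A\setminus A_l$, for some $j$ and $t$ depending on $A$. Our upper bounds
allow arbitrary $t$. Our lower bounds use only $t=1/2$, so they also apply to
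dyadic partitions and to binary contingency tables.

For distributions $Q_1,Q_2$ on $\Omega$ put
\[
M=\frac{Q_1+Q_2}{2},\qquad \sigma=\frac{Q_1-Q_2}{2},\qquad
f=\frac{d\sigma}{dM}\in[-1,1].
\]
Then $\TV(Q_1,Q_2)=|\sigma|(\Omega)=\int|f|\,dM$.

\begin{definition}
A \emph{representation} of $(Q_1,Q_2)$ is a partition tree whose internal nodes
are labeled divide or merge, such that $f$ is $M$-a.e.\ constant on every leaf and
\begin{equation}\label{eq:merge}
\sigma(A_l)M(A)=\sigma(A)M(A_l)\quad\text{at every merge node }A.
\end{equation}
A \emph{run} is a maximal string of consecutive divide nodes on a path from the
root to a leaf. The class $\mathcal D(s,R)$ consists of the pairs having a
representation with at most $s$ divide nodes and at most $R$ runs on each path.
We write $\mathcal D(s)$ when the runs are unrestricted.
\end{definition}

When the conditional probabilities exist, \eqref{eq:merge} says that
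$Q_1(A_l|A)=Q_2(A_l|A)$. Equivalently, a merge node passes the $M$-mean of $f$
unchanged to its children. On a leaf the two conditional distributions agree and
are otherwise arbitrary. Every DMMT draw with at most $s$ divide nodes lies in
$\mathcal D(s)$, as one sees by removing the subtrees that contain no divide node.
The class $\mathcal D(s,1)$ describes clustered differences. It includes the case
where the divide nodes form a connected set, as in \citet{mawong}.

We observe independent samples of size $n$ from $Q_1$ and $Q_2$, and test
\[
H_0:\ Q_1=Q_2\qquad\text{against}\qquad
H_1:\ (Q_1,Q_2)\in\mathcal D(s,R),\quad \TV(Q_1,Q_2)\ge\eps .
\]
Let $n^*(s,R)$ be the least $n$ for which some test has worst-case type I and
type II errors summing to at most $1/2$. Define $n^*(s)$ likewise for
$\mathcal D(s)$. Both also depend on $p$ and $\eps$. The symbols $c_1,c_2,\dots$
and the constants implicit in $\asymp$ are positive and universal.

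The rates involve the following quantities. For $q>1$ let
\begin{equation}\label{eq:a}
r(q)=\max_{0<t<1}\frac{\log(1+t^q)}{-\log(1-t)}\in(0,1),
\qquad
a(s,\eps)=\inf_{q>1}\ s^{1-1/q}\,\eps^{-r(q)/q}.
\end{equation}
Letting $q\to\infty$ and $q\downarrow1$ shows that $1\le a(s,\eps)\le\min(s,1/\eps)$.

\subsection{Deleting the merge nodes}

Let $\mathcal F_s$ consist of all unions of leaves of partition trees with at most
$2s$ leaves, and set
\[
\Delta_s(Q_1,Q_2)=\sup_{F\in\mathcal F_s}|Q_1(F)-Q_2(F)|.
\]
A set in $\mathcal F_s$ involves fewer than $2s$ coordinates, so it need not
approximate the set $\{f>0\}$. Such sets nevertheless retain part of the
difference.

\begin{theorem}\label{thm:delete}
If $(Q_1,Q_2)\in\mathcal D(s,R)$ and $\TV(Q_1,Q_2)\ge\eps>0$, then
\[
\Delta_s(Q_1,Q_2)\ \ge\ \frac{\eps}{\min\{4a(s,\eps),\ 2^R-1\}} .
\]
\end{theorem}

\subsection{Two-sample testing}

Let $\hat Q_1,\hat Q_2$ be the empirical distributions. We reject $H_0$ when
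$\Delta_s(\hat Q_1,\hat Q_2)$ exceeds a fixed multiple of $\sqrt{s\log(2sp)/n}$.
This test uses neither $\eps$ nor $R$.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $p,s,R\ge1$ and $0<\eps\le1$,
\[
n^*(s,R)\ \le\ c_1\min\{a(s,\eps)^2,\,4^R\}\ \frac{s\log(2sp)}{\eps^2}.
\]
\end{theorem}

The factor in front might appear to be a defect of the statistic $\Delta_s$. The
next theorem shows that in high dimension it belongs to the problem.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that
\begin{equation}\label{eq:range}
s\ge4,\qquad 0<\eps\le1/4,\qquad p\ge(4s/\eps)^8 .
\end{equation}
\begin{enumerate}
\item[(a)] Without further conditions,
\[
n^*(s)\ \ge\ \frac{c_2\,a(s,\eps)^2}{\log\min(s,1/\eps)}\ \frac{s\log p}{\eps^2}.
\]
\item[(b)] If $2^R\le s$ and $\eps\le R^{-R}$, then
$n^*(s,R)\ge c_2\,4^Rs\eps^{-2}\log p$.
\item[(c)] If $\log_2s\ge2\log^2(1/\eps)$, then $n^*(s)\ge c_2\,s\eps^{-4}\log p$.
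\end{enumerate}
These bounds remain true if the test is given the pooled distribution $M$.
\end{theorem}

\subsection{The value of spatial clustering}

Combining the two theorems, with $R=1$ and $R=\lfloor\log_2s\rfloor$ in part (b),
gives exact orders.

\begin{corollary}
Under \eqref{eq:range}, $n^*(s,1)\asymp s\eps^{-2}\log p$, whereas
\[
n^*(s)\asymp
\begin{cases}
s^3\eps^{-2}\log p&\text{if }\eps\le(\log_2s)^{-\log_2s},\\
s\,\eps^{-4}\log p&\text{if }\log_2s\ge2\log^2(1/\eps).
\end{cases}
\]
Throughout \eqref{eq:range}, the ratio $n^*(s)/n^*(s,1)$ lies between constant
multiples of $a(s,\eps)^2/\log\min(s,1/\eps)$ and $a(s,\eps)^2$.
\end{corollary}

Under the conditions of part (b) we also have
$n^*(s,R)\asymp4^Rs\eps^{-2}\log p$. In that range the sample size grows
exponentially, with base four, in the number of returns to the divide state.

\section{Examples}\label{sec:ex}

\subsection{Example 1: one cancellation}

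Consider the following distributions on four cells of a $2\times2\times2$ table.
\[
\begin{array}{c|cccc}
(x_1,x_2,x_3)&(1,0,0)&(0,1,1)&(0,0,0)&(0,0,1)\\\hline
Q_1&0.10&0.45&0.30&0.15\\
Q_2&0.30&0.35&0.10&0.25
\end{array}
\]
The root is a divide node cut on $x_1$. The node $\{x_1=0\}$ is a merge node,
because both distributions split it evenly on $x_2$. The node $\{x_1=x_2=0\}$ is
a divide node cut on $x_3$. The total variation distance is $0.3$. If the cut on
$x_2$ is deleted, the second and fourth cells are joined, their differences
cancel, and the distance falls to $0.2$. The proof of Theorem~\ref{thm:lower}
repeats this step throughout a binary tree and hides each merge cut among many
irrelevant coordinates.

\subsection{Example 2: an intermediate exponent}

Let $\eps=1/s$ and $s\to\infty$, subject to \eqref{eq:range}. Clustered
differences need order $s^3\log p$ observations. The simple bound
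$a\le\min(s,1/\eps)$ gives $s^5\log p$ for general differences. The true
sample size is
\[
n^*(s)=s^{\gamma+o(1)}\log p,\qquad \gamma=5-2\sup_{q>1}\frac{1-r(q)}{q}.
\]
Numerically $\gamma\approx4.26$, with the supremum near $q=1.45$.

\subsection{Example 3: detecting without locating}

Theorem~\ref{thm:upper} cannot be proved by first finding the differential
region. Let $p=2N+1$ and $\eps\le1/4$. Under $M$, let $I$ be uniform on
$\{1,\dots,2N\}$ and let $\zeta$ be an independent fair bit. The coordinates are
$\zeta$ and the indicators $1\{I=i\}$. For $S\supset\{1,\dots,N\}$ put
$f=2\eps(1-2\zeta)1\{I\in S\}$, so that the distance is at least $\eps$. Merge
nodes remove the indices outside $S$, and a single divide node then cuts on
$\zeta$. Hence $O(\eps^{-2}\log p)$ observations detect the difference.

Changing the membership of one index changes the law of the data by at most
$8n\eps^2/N$ in Kullback--Leibler divergence. For $n\le N/(16\eps^2)$, Assouad's
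lemma \citep[Theorem 2.12]{tsy} therefore shows that every estimator of $S$
misclassifies at least $N/4$ indices in expectation, for some $S$. Locating the
difference needs at least order $p/\eps^2$ observations.

\section{Conclusion}\label{sec:conc}

We have found the minimax sample size for divide-merge alternatives in the range
\eqref{eq:range}, up to a factor $\log\min(s,1/\eps)$. Arbitrarily complex shared
structure leaves the dependence on dimension logarithmic, but merge nodes placed
between divide nodes have a polynomial cost. The lower bounds apply in
particular to the DMMT posterior probability, with any hyperparameters and any
threshold.

Our upper bound concerns a different statistic, and we do not claim that the DMMT
test attains it. Nor do we claim computational efficiency, since a direct search
over $\mathcal F_s$ takes time $(np)^{O(s)}$. We have not optimized the exponent
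$8$ in \eqref{eq:range}, and the remaining logarithmic factor is open.

The hard pairs use deep trees, of depth polynomial in $s/\eps$. Some depth is
necessary. In a representation of depth $k$, relabeling all ancestors of divide
nodes as divide nodes places the pair in $\mathcal D(sk,1)$, where
$O(sk\eps^{-2}\log(2skp))$ observations suffice. The exact rate under a bound on
the depth is not determined here.

\clearpage
\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{A potential function}

\begin{lemma}\label{lem:r}
Let $q>1$, $r=r(q)$ and $G(t)=(1-t)^{-r}-1$. The maximum in \eqref{eq:a} is
attained at a unique point $\theta_q\in(0,1)$. The function $G(t)/t^q$ decreases
on $(0,\theta_q]$, equals $1$ at $\theta_q$, and increases on $[\theta_q,1)$.
Moreover $\theta_q$ is continuous in $q$, tends to $0$ as $q\downarrow1$, and
satisfies $\theta_q\ge1-1/q$. In particular $\theta_q^{q-1}\ge1/e$.
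\end{lemma}

\begin{proof}
Let $g(q,t)$ be the ratio in \eqref{eq:a}. Extended by $0$ at $t=0,1$, it is
continuous on $(1,\infty)\times[0,1]$. Also $0<g(q,t)\le g(1,t)<1$ for $0<t<1$.
So the maximum is attained and $0<r<1$. By the definition of $r$ we have
$G(t)\ge t^q$, with equality exactly at the maximizers. The coefficients of
$t,t^2,\dots$ in the power series of $G$ are positive, so $\log G(e^u)-qu$ is
strictly convex in $u<0$. This gives uniqueness and the stated monotonicity.
Uniqueness and compactness give the continuity of $\theta_q$.

At $t=\theta_q$, stationarity and the inequality $(1-t)^r\le1-rt$ give
\[
q=\frac{tG'(t)}{G(t)}=\frac{rt}{(1-t)\{1-(1-t)^r\}}\le\frac1{1-t}.
\]
Finally, $\liminf_{q\downarrow1}r(q)\ge\sup_tg(1,t)=1$, while $g(1,t)$ is bounded
away from $1$ on each interval $[t_0,1)$ with $t_0>0$. Hence $\theta_q\to0$.
\end{proof}

For $z=(\alpha,\beta)\in[0,\infty)^2$ and $\theta\in[0,1]$ define
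\[
P_\theta z=\big(\alpha+\theta(\beta-\alpha)^+,\ \beta+\theta(\alpha-\beta)^+\big).
\]
This map moves the smaller coordinate a fraction $\theta$ of the way to the larger.

\begin{lemma}\label{lem:pot}
For $q>1$ and $r=r(q)$ there is a function $\varphi$ on $[0,\infty)^2$ such that
\begin{enumerate}
\item[(i)] $\varphi(\alpha,\beta)\ge\alpha^q+\beta^q$, with equality if $\alpha=\beta$;
\item[(ii)] $\varphi(z)+\varphi(z')\le\varphi(z+z')$;
\item[(iii)] $(1-\theta)^r\varphi(P_\theta z)\le\varphi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi(0)=r$, $\psi(t)=G(t)/t$ for $0<t\le\theta_q$, and $\psi(t)=t^{q-1}$ for
$t\ge\theta_q$. The function $\psi$ is continuous and nondecreasing. By
Lemma~\ref{lem:r}, $\psi(t)/t^{q-1}$ is nonincreasing. Therefore
\[
u(\alpha,\beta)=\beta^{q-1}\psi(\alpha/\beta),\qquad u(\alpha,0)=\alpha^{q-1},
\]
is nondecreasing in each argument. Define
$\varphi(\alpha,\beta)=\alpha\,u(\alpha,\beta)+\beta\,u(\beta,\alpha)$.
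Property (i) follows from $u(\alpha,\beta)\ge u(\alpha,0)$ and $\psi(1)=1$. For
(ii), bound each factor $u$ on the left by its value at the summed arguments.

For (iii), by symmetry assume $\alpha<\beta$, the case of equality being trivial.
With $t=\alpha/\beta$ we have $\varphi(z)=\beta^q\{1+t\psi(t)\}$. The map
$P_\theta$ fixes $\beta$ and multiplies $1-t$ by $1-\theta$. It thus suffices to
show that $(1-t)^r\{1+t\psi(t)\}$ is nonincreasing on $[0,1]$. On $[0,\theta_q]$
it equals $1$. On $[\theta_q,1)$ it equals $(1-t)^r(1+t^q)$. There
Lemma~\ref{lem:r} gives $G'\ge qG/t$ and $G\ge t^q$, so
\[
\frac r{1-t}=\frac{G'}{1+G}\ge\frac qt\,\frac G{1+G}\ge\frac{qt^{q-1}}{1+t^q}.
\]
The logarithmic derivative is therefore nonpositive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delete}}

\paragraph{The skeleton.}
Fix a representation. Turning nodes of $M$-measure zero into leaves, we may
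assume that every internal node has positive measure. Call a node \emph{key} if
it is a divide node, or if the subtrees of both its children contain divide
nodes. There are at most $2s-1$ key nodes.

We build a second partition tree, the \emph{skeleton}, whose nodes we call cells.
Each cell $C$ comes with a node $B_C\subset C$ of the original tree. Start with
$C=B_C=\Omega$. If the subtree at $B_C$ has no divide node, make $C$ a terminal
cell and set $A_C=\emptyset$ and $\theta_C=1$. Otherwise let $A_C$ be the first
key node in that subtree, possibly $B_C$ itself. It is reached by moving, at each
non-key node, to the only child whose subtree has a divide node. Set
$\theta_C=1-M(A_C)/M(B_C)<1$. Apply the cut of $A_C$ to all of $C$, obtaining
$C_l$ and $C_r$, and let $B_{C_l},B_{C_r}$ be the corresponding children of $A_C$.

The skeleton has at most $2s$ terminal cells. Since $\sigma(\Omega)=0$,
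\[
D:=\sum_{C\text{ terminal}}|\sigma(C)|\le\Delta_s(Q_1,Q_2).
\]
The set $B_C\setminus A_C$ is a union of original leaves that are reached from
$B_C$ through merge nodes only. Consequently,
\begin{equation}\label{eq:rim}
f\text{ is a.e.\ constant on }B_C\setminus A_C,
\qquad \sigma(B_C\setminus A_C)=\theta_C\,\sigma(B_C).
\end{equation}
For a nonterminal cell we also have the disjoint decompositions
\begin{equation}\label{eq:dec}
(C_l\setminus B_{C_l})\cup(C_r\setminus B_{C_r})
=(C\setminus B_C)\cup(B_C\setminus A_C).
\end{equation}

\paragraph{The bound in terms of runs.}
Let $T_i$ be the $|\sigma|$-measure of the union of the original leaves whose
paths have at most $i$ runs. Then $T_0=0$, since $f$ has mean zero on $\Omega$.
Consider the nodes that immediately follow the end of an $i$th run. Each is
$B_C$ for some cell $C$. No one of them is an ancestor of another, so these cells
are disjoint. A leaf with exactly $i$ runs lies in one such $B_C$, and on it $f$
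equals its mean over $B_C$. Hence $T_i-T_{i-1}\le\sum_C|\sigma(B_C)|$.

By \eqref{eq:dec}, $C\setminus B_C$ is covered by the sets
$B_{C'}\setminus A_{C'}$ for strict ancestors $C'$ of $C$. If such a set is
nonempty, then $B_{C'}$ is a merge node above the $i$th run, so the leaves in
that set have at most $i-1$ runs. Thus
\[
T_i-T_{i-1}\le\sum_C\big\{|\sigma(C)|+|\sigma|(C\setminus B_C)\big\}\le D+T_{i-1}.
\]
It follows that $\eps\le T_R\le(2^R-1)D$.

\paragraph{The bound in terms of $a(s,\eps)$.}
Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition. For each cell define
$z_C=(\alpha_C,\beta_C)$ by
\[
\alpha_C=\sigma_+(C\setminus B_C)+\sum_{C'}\{-\sigma(C')\}^+,\qquad
\beta_C=\sigma_-(C\setminus B_C)+\sum_{C'}\{\sigma(C')\}^+,
\]
where $C'$ runs over the terminal cells in the subtree at $C$. Then
$z_\Omega=(D/2,D/2)$ and $\beta_C-\alpha_C=\sigma(B_C)$. By \eqref{eq:rim} and
\eqref{eq:dec},
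\begin{equation}\label{eq:rec}
z_{C_l}+z_{C_r}=P_{\theta_C}z_C .
\end{equation}

Let $\kappa_C$ be the product of $1-\theta_{C'}$ over the strict ancestors $C'$
of $C$. On each path of the skeleton take the first cell with
$\kappa_C(1-\theta_C)<\eps/2$. It exists because terminal cells have
$\theta_C=1$. These cells form a partition $\mathcal C$ of $\Omega$ with at most
$2s$ members. For $C\in\mathcal C$ choose $\theta'_C\in[0,\theta_C)$ such that
$\kappa_C(1-\theta'_C)=\eps/2$, and put
$(\alpha'_C,\beta'_C)=P_{\theta'_C}z_C$.

Fix $q>1$ and write $r=r(q)$. By \eqref{eq:rec} and Lemma~\ref{lem:pot}(ii)--(iii),
replacing a cell by its children does not increase the sum of
$\kappa_C^r\varphi(z_C)$. One more use of (iii), followed by (i), gives
\begin{equation}\label{eq:lq}
(\eps/2)^r\sum_{C\in\mathcal C}\{(\alpha'_C)^q+(\beta'_C)^q\}\le2(D/2)^q .
\end{equation}
Replacing a cell by its children preserves the sum of $M(B_C)/\kappa_C$, so
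this sum over $\mathcal C$ equals $1$. For $C\in\mathcal C$, \eqref{eq:rim} and
$|\sigma|\le M$ give
\begin{align*}
|\sigma|(C)&\le\alpha_C+\beta_C+\theta_C|\sigma(B_C)|+(1-\theta_C)M(B_C)\\
&\le\alpha_C+\beta_C+\theta'_C|\sigma(B_C)|+(1-\theta'_C)M(B_C)
=\alpha'_C+\beta'_C+\frac\eps2\,\frac{M(B_C)}{\kappa_C}.
\end{align*}
Sum over $\mathcal C$, and apply H\"older's inequality and \eqref{eq:lq}:
\[
\frac\eps2\le\sum_{C\in\mathcal C}(\alpha'_C+\beta'_C)
\le(4s)^{1-1/q}\,2^{1/q}\,(2/\eps)^{r/q}\,\frac D2 .
\]
Since $r<1$, this yields $\eps\le4s^{1-1/q}\eps^{-r/q}D$. Taking the infimum over
$q$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

On $N$ points, the trees defining $\mathcal F_s$ have at most $4^{2s}$ shapes,
$\{p(N+1)\}^{2s}$ distinguishable choices of cuts, and $2^{2s}$ choices of leaves.
So $\mathcal F_s$ picks out at most $\{8p(N+1)\}^{2s}$ subsets, and its
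Vapnik--Chervonenkis dimension is $O(s\log(2sp))$. For a class of dimension $d$,
the expected supremum of $|\hat Q(F)-Q(F)|$ is $O(\sqrt{d/n})$, uniformly in $Q$
\citep[Theorem 8.3.23]{ver}. Hence
\[
\E\,|\Delta_s(\hat Q_1,\hat Q_2)-\Delta_s(Q_1,Q_2)|\le e_n:=c_3\sqrt{s\log(2sp)/n}.
\]
Reject when $\Delta_s(\hat Q_1,\hat Q_2)>4e_n$. By Markov's inequality the type I
error is at most $1/4$, and so is the type II error whenever
$\Delta_s(Q_1,Q_2)>8e_n$. Now apply Theorem~\ref{thm:delete}. \qed

\subsection{Construction of the hard pairs}

A \emph{template} is a finite nonempty set $\mathcal T$ of binary words, closed
under taking prefixes, in which each word $w$ has either both children $w0,w1$
or neither. Write $w'\succeq w$ if $w$ is a prefix of $w'$, and let $|w|_1$ be
the number of ones in $w$. The depth of $\mathcal T$ is the length of its longest
word.

\begin{proposition}\label{prop:hard}
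Assume \eqref{eq:range}. Let $\mathcal T$ be a template of depth at most $L$ with
at most $s/2$ internal words. Let $\theta\in(0,1)$ satisfy $(1-\theta)^L\ge2\eps$,
and put $W=\sum_{v\text{ leaf}}\theta^{|v|_1}$. Then, even if $M$ is known,
\[
n^*(s,L+1)\ \ge\ \frac{W^2s\log p}{256\,\eps^2}.
\]
\end{proposition}

\begin{proof}
Note that $1\le W\le s$. Put $\tau=\eps/W$.

\emph{Step 1: differences that cancel in pairs.}
Let $d(w)=(-\theta)^{|w|_1}$. Let $m(w)=|d(w)|$ at leaves and
$m(w)=\{m(w0)+m(w1)\}/(1-\theta)$ at internal words. Then $|d(w)|\le m(w)$, by
induction using $d(w0)=d(w)$. At the root,
$m_0:=m(\emptyset)\le W(1-\theta)^{-L}\le1/(2\tau)$.

Set $(\mu(w),\delta(w))=(m(w),d(w))$ at leaves and
$(\mu(w),\delta(w))=(\theta m(w),\theta d(w))$ at internal words. Since
$d(w0)+d(w1)=(1-\theta)d(w)$, induction gives
\begin{equation}\label{eq:sub}
\sum_{w'\succeq w}\mu(w')=m(w),\qquad \sum_{w'\succeq w}\delta(w')=d(w).
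\end{equation}
Let $H$ take the value $w\in\mathcal T$ with probability $\mu(w)/(2m_0)$, and an
extra value $*$ with probability $1/2$. Define $h(*)=0$ and
$h(w)=2m_0\tau\,\delta(w)/\mu(w)$. Then $|h|\le1$ and
$\E[h(H)1\{H=w\}]=\tau\delta(w)$.

Let $o$ be the leaf with no ones, and call $*$ its \emph{partner}. Every other
leaf has the form $v=w10\cdots0$, with possibly no final zeros, for a unique
internal word $w$, which we call its partner. This is a bijection between the
leaves other than $o$ and the internal words, and $\delta(v)=-\delta(w)$ for each
such pair. Let $V=H$ if $H$ is a leaf, and otherwise let $V$ be the leaf whose
partner is $H$. With $\nu=\Pr(V=o)\ge1/2$, we obtain
\begin{equation}\label{eq:cancel}
\E[h(H)\mid V]=\frac\tau\nu\,1\{V=o\},\qquad \E|h(H)|=\tau(2W-1).
\end{equation}

\emph{Step 2: the distributions.}
Put $J=\lfloor\sqrt p\rfloor$, $b=\lfloor s/4\rfloor$ and
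$b'=\lceil b/\tau^2\rceil$, so that $b+b'\le s^3/\eps^2$. Draw independently $V$
with the law above, $I$ uniform on $\{1,\dots,b\}$, $I'$ uniform on
$\{1,\dots,b'\}$, and fair bits $\zeta_1,\dots,\zeta_J$. Given these variables,
with $V=v$, draw independent bits $\xi_1,\dots,\xi_J$ with success probability
$\Pr(H\ne v\mid V=v)$. Record the binary coordinates
\[
Z_{i,j}=1\{I=i\}\zeta_j,\qquad
Y_{v,i,j}=1\{V=v,\,I'=i\}\xi_j,\qquad
U_w=1\{V\succeq w\}.
\]
Their number is at most $J(b+sb')+s+1\le\sqrt p\,s^4/\eps^2+2s\le p$. Pad with
zeros to reach $p$ coordinates. To work on $[0,1)^p$, replace the bits $0$ and $1$
by independent uniform points of $[0,1/2)$ and $[1/2,1)$. Let $M$ be the
resulting law.

For $\omega=(j_1,\dots,j_b,j'_1,\dots,j'_{b'})\in\{1,\dots,J\}^{b+b'}$ let
$\chi_\omega=\zeta_{j_I}$. Let $H_\omega=V$ if $\xi_{j'_{I'}}=0$, and let
$H_\omega$ be the partner of $V$ otherwise. Both are functions of the recorded
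coordinates. Under $M$, $\chi_\omega$ is a fair bit independent of $H_\omega$,
and $H_\omega$ has the law of $H$. Define
\[
f_\omega=\begin{cases}
h(H_\omega)&\text{if }\chi_\omega=0,\\
-h(o)\,1\{H_\omega=o\}&\text{if }\chi_\omega=1.
\end{cases}
\]
By \eqref{eq:cancel}, $\int f_\omega\,dM=(\tau-\tau)/2=0$ and
$\int|f_\omega|\,dM=\tau W=\eps$. So $dQ_1=(1+f_\omega)\,dM$ and
$dQ_2=(1-f_\omega)\,dM$ define distributions at distance $\eps$. Their average
$M$ does not depend on $\omega$.

\emph{Step 3: a representation.}
To \emph{peel} a list of coordinates is to cut on them in turn, each time setting
aside the child where the bit is $1$ and continuing in the other child. If on all
the sets put aside $f_\omega$ equals its mean over the starting node, then every
one of these cuts satisfies \eqref{eq:merge}.

First peel $Y_{o,i,j'_i}$, $i\le b'$. This removes $\{H_\omega=*\}$, where
$f_\omega=0$, so these cuts are merge nodes.

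Next peel $Z_{i,j_i}$, $i\le b$, and cut each set put aside once more, on $U_o$.
On those sets $\chi_\omega=1$ and $H_\omega\ne*$, so $f_\omega=-h(o)U_o$ is
constant on the resulting leaves. Label these $2b$ nodes divide. They contribute
at most one run to any path.

What remains is $B_\emptyset$, where $B_w=\{\chi_\omega=0,\ H_\omega\succeq w\}$.
Suppose that $w$ is internal and is the partner of the leaf $v$. By
\eqref{eq:sub}, the mean of $f_\omega$ on $B_w$ is $2m_0\tau\,d(w)/m(w)=h(w)$.
Peel $Y_{v,i,j'_i}$, $i\le b'$. This removes $\{\chi_\omega=0,H_\omega=w\}$, where
$f_\omega=h(w)$, so these cuts are merge nodes. Then make one divide cut on
$U_{w1}$. Since $V\succeq H_\omega$ whenever $H_\omega\ne*$, the children are
$B_{w0}$ and $B_{w1}$, up to $M$-null sets. Continue recursively. When $w$ is a
leaf, $f_\omega=h(w)$ on $B_w$.

This representation has at most $2b+s/2\le s$ divide nodes and at most $L+1$ runs
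on each path. Thus $(Q_1,Q_2)\in\mathcal D(s,L+1)$ for every $\omega$.

\emph{Step 4: the second moment.}
Given $\omega$ and $\tilde\omega$, let $K$ count their agreements in the first $b$
positions and $K'$ their agreements in the last $b'$. Observe that
\[
f_\omega=(1-2\chi_\omega)h(H_\omega)\ \text{ on }\{V=o\},\qquad
f_\omega=(1-\chi_\omega)h(H_\omega)\ \text{ on }\{V\ne o\}.
\]
Condition on $(V,I,I')$. The event $j'_{I'}=\tilde j'_{I'}$ has probability
$K'/b'$, and on it we use $f_\omega f_{\tilde\omega}\le1$. Off this event,
$H_\omega$, $H_{\tilde\omega}$ and the pair $(\chi_\omega,\chi_{\tilde\omega})$ are
conditionally independent. By \eqref{eq:cancel} the conditional mean of
$f_\omega f_{\tilde\omega}$ is then $(\tau/\nu)^21\{V=o,\ j_I=\tilde j_I\}$. Hence
\[
\int f_\omega f_{\tilde\omega}\,dM\le\frac{K'}{b'}+\frac{\tau^2}{\nu}\frac Kb
\le\frac{2\tau^2}{b}(K+K').
\]

Draw $\omega$ uniformly, and let $\Lambda$ be the likelihood ratio of the
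resulting mixture against the null $Q_1=Q_2=M$. For independent uniform
$\omega,\tilde\omega$, the sum $K+K'$ is binomial with parameters $b+b'$ and $1/J$.
So under the null
\[
\E\Lambda^2=\E_{\omega,\tilde\omega}\Big(1+\int f_\omega f_{\tilde\omega}\,dM\Big)^{2n}
\le\exp\Big(\frac{b+b'}{J}\,e^{4n\tau^2/b}\Big).
\]
By \eqref{eq:range}, $b+b'\le p^{3/8}/64$ and $J\ge\sqrt p/2$. If
$n\le b\log p/(32\tau^2)$, then $\E\Lambda^2\le e^{1/32}$. The two errors of any
test then sum to at least $1-\frac12(e^{1/32}-1)^{1/2}>0.9$. Since $b\ge s/8$,
the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In each part we choose a template for Proposition~\ref{prop:hard}. The template
consisting of the empty word has $L=0$ and $W=1$. The complete template of depth
$L$ has $2^L-1$ internal words and $W=(1+\theta)^L$.

\paragraph{Part (a).}
If $s<16$, then $a(s,\eps)<16$ and the one-word template suffices. Let $s\ge16$.
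For $q>1$ put $\theta=\theta_q$ and $r=r(q)$, and define $\ell,\pi,\eta$ by
\[
(1-\theta)^\ell=2\eps,\qquad \pi=\frac{\theta^q}{1+\theta^q}<\frac12,\qquad
\eta=-\pi\log\pi-(1-\pi)\log(1-\pi).
\]
Since $1+\theta^q=(1-\theta)^{-r}$, we have
\begin{equation}\label{eq:ident}
(1+\theta^q)^\ell=(2\eps)^{-r},\qquad e^{\eta}=(1+\theta^q)\,\theta^{-q\pi}.
\end{equation}
By Lemma~\ref{lem:r}, $2e^{\ell\eta}/\pi$ is continuous in $q$ and tends to
infinity as $q\downarrow1$. As $q\to\infty$ we have $\theta\to1$, $\ell\to0$ and
$\liminf\theta^q\ge1/e$, so its upper limit is at most $2(1+e)<8$. We may
therefore fix $q$ with
\begin{equation}\label{eq:choose}
2e^{\ell\eta}/\pi=s/2 .
\end{equation}

Let $L=\lfloor\ell\rfloor$ and $k=\lfloor(L+1)\pi\rfloor$, so that
$(1-\theta)^L\ge2\eps$. Take the template whose internal words are the proper
prefixes of the words of length $L$ with exactly $k$ ones. The number of internal
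words is at most
\[
\sum_{i=0}^k\sum_{j=0}^{L-k}\binom{i+j}i<\binom{L+2}{k+1}
\le\pi^{-k-1}(1-\pi)^{-(L+1-k)}\le\frac{e^{(L+1)\eta}}\pi\le\frac s2 .
\]
The last two steps use $k\le(L+1)\pi$, $\pi<1/2$, $e^\eta\le2$ and
\eqref{eq:choose}.

Let $\varrho=\binom Lk\pi^k(1-\pi)^{L-k}$. From $L\ge\ell-1$, $k\ge\ell\pi-1$,
$\theta^{q-1}\ge1/e$ and \eqref{eq:ident},
\begin{align*}
W\ge\binom Lk\theta^k=\varrho\,(1+\theta^q)^L\theta^{-(q-1)k}
&\ge\frac\varrho{2e}(1+\theta^q)^\ell\,\theta^{-(q-1)\ell\pi}\\
&=\frac\varrho{2e}\,(e^{\ell\eta})^{1-1/q}(2\eps)^{-r/q}.
\end{align*}
By \eqref{eq:choose}, $e^{\ell\eta}=s\pi/4\ge s\theta^q/8$. Hence
$(e^{\ell\eta})^{1-1/q}\ge s^{1-1/q}/(8e)$, and
\[
W\ge\frac{\varrho\,a(s,\eps)}{32e^2}.
\]

It remains to bound $\varrho$. The integer $k$ is a mode of the binomial law with
parameters $L,\pi$. By Chebyshev's inequality that law gives mass at least $3/4$
to at most $4\sqrt{L\pi}+1$ integers, so $\varrho\ge3/(16\sqrt{L\pi}+4)$. Since
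$\pi\le\theta\le-\log(1-\theta)$, we have $L\pi\le\log(1/\eps)$. Since
$\pi\le\eta$ for $\pi\le1/2$, \eqref{eq:choose} gives $L\pi\le\log s$. Thus
$\varrho^2\ge c_4/\log\min(s,1/\eps)$, which proves (a).

\paragraph{Part (b).}
For $R=1$ use the one-word template. For $R\ge2$ use the complete template with
$L=R-1$ and $\theta=1-1/R$. It has fewer than $2^{R-1}\le s/2$ internal words, and
$(1-\theta)^L=R^{1-R}\ge2\eps$. Moreover
$W=2^{R-1}\{1-1/(2R)\}^{R-1}\ge2^{R-2}$.

\paragraph{Part (c).}
Put $\lambda=\log\{1/(2\eps)\}\ge\log2$. Use the complete template with
$L=\lceil2\lambda^2\rceil$ and $\theta=1-e^{-\lambda/L}\le\lambda/L$. Then
$(1-\theta)^L=2\eps$. Also $L+1\le2\lambda^2+2\le2\log^2(1/\eps)\le\log_2s$, so
there are at most $s/2$ internal words. Finally,
\[
W=(1+\theta)^L=\frac{(1-\theta^2)^L}{2\eps}\ge\frac{1-\lambda^2/L}{2\eps}
\ge\frac1{4\eps}.
\]
This completes the proof. \qed

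\end{document}
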